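# A Square-Root Law for Switched Systems with Sequence-based Average Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines, up to absolute constants, how much average dwell time can be saved by using the switching sequence. The sequence-based conditions of Zheng, Zhang, Zhang and Su take a separate average for each pair of consecutive modes. We allow words of any length $m$, with one common threshold. For continuous-time systems with $s$ modes, unrestricted transitions, and stability required for every chatter bound, the largest ratio of the exact mode-dependent threshold to the exact sequence-based threshold is of order $\min\{s,\sqrt m\}$. The upper bound holds for all locally Lipschitz systems, and linear systems of high dimension attain its order. For linear systems with a decay rate independent of the chatter bound, the supremum of the ratio over all $m$ lies between $s-1$ and $s$.

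## I. INTRODUCTION

Switching among stable modes can cause instability, and the usual remedy is to switch slowly. Morse [1] required a minimum time between switches. Hespanha and Morse [2] relaxed this to an average dwell time. Zhao et al. [3] took a separate average for each mode, obtaining the mode-dependent average dwell time (MDADT). In 2018, Zheng et al. [4] split each average further according to the predecessor or the successor of the mode. This gives the sequence-based average subsequence and preceding dwell times (SBASDT and SBAPDT). Related conditions appear in [5], [6].

Splitting the averages shrinks the class of signals, so it can lower the dwell time needed for stability. One can continue from pairs to words of $m$ consecutive modes. However, we know of no published estimate of what this process can achieve.

The closest work is the following. Della Rossa and Tanwani [7] proved a converse Lyapunov theorem for average dwell time and separated it from minimum dwell time by an example. Vallarella et al. [8] sharpened sufficient conditions by multiplying jump factors along longer mode sequences. Path-dependent Lyapunov functions [9] with memory $M$ estimate the growth rate of an $n$-dimensional discrete-time linear system within a factor $n^{1/(2M+2)}$ [10]. In [8]–[10], longer sequences improve the test for a fixed class of signals. Here they change the class itself. We compare exact thresholds, so our limits apply to every test.

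We work in continuous time, allow all transitions, use one threshold for all words, and require stability for every chatter bound. Our contributions are these.

1. For every locally Lipschitz system with $s$ modes, words of length $m$ lower the exact MDADT threshold by a factor of at most $\min\{2s,328\lceil\sqrt m\rceil\}$.
2. Some linear systems attain a factor of at least $\frac15\min\{s,\sqrt m\}$, whether the words record predecessors, successors or both. Thus a large factor $K$ requires order $K$ modes and words of length of order $K^2$, and these suffice.
3. For linear systems with a decay rate independent of the chatter bound, the factor is at most $s$, and factors approaching $s-1$ occur as $m\to\infty$.

Section II collects known material, Section III proves the results, and Section IV evaluates the construction numerically.

*Notation:* The set of modes is $\mathcal S=\{1,\dots,s\}$, with $s\ge2$. A word $w$ repeated $b$ times is written $w^b$. Vector inequalities and maxima are componentwise. The spectral radius is $\rho$, and $|I|$ is the Lebesgue measure of $I$.

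## II. PRELIMINARIES

Consider
$$\dot x=f_{\sigma(t)}(x),\tag{1}$$
where each $f_p$ is locally Lipschitz and $f_p(0)=0$. The system is linear if $f_p(x)=A_px$.

A signal $\sigma$ is a sequence of *visits* $(p_1,t_1),(p_2,t_2),\dots$ with modes $p_i\ne p_{i+1}$ and durations $t_i>0$. Only finitely many visits occur in bounded time, and a last visit has infinite duration. A *stretch* is a finite set of consecutive visits.

**Definition 1** ([3], [4]). A signal has MDADT $\tau$ with chatter bound $N_0$ if, in every stretch and for every $p$, the number $N$ and total duration $T$ of the visits to $p$ satisfy $N\le N_0+T/\tau$. It has SBASDT $\tau_{p|q}$ if this holds, with $\tau_{p|q}$ in place of $\tau$, for the visits to $p$ that directly follow $q$. It has SBAPDT $\tau_{p|q}$ if it holds for the visits to $q$ that directly precede $p$.

The original definitions use time intervals instead of stretches. This changes $N_0$ by a bounded amount only.

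**Definition 2.** System (1) is *stable* under a dwell-time condition if, for every $N_0\ge1$, there is $\beta\in\mathcal{KL}$ such that $\|x(t)\|\le\beta(\|x(0)\|,t)$ for all signals meeting the condition with chatter bound $N_0$. It is stable *with rate* $\gamma>0$ if the bound can be taken as $M(N_0)e^{-\gamma t}\|x(0)\|$.

**Lemma 1** ([4, Theorems 1 and 3], with strict inequalities). Let $V_p$ be $\mathcal C^1$ functions bounded above and below by $\mathcal K_\infty$ functions of $\|x\|$. Suppose $\dot V_p\le-\lambda_pV_p$ along mode $p$ and $V_p\le\mu_{p|q}V_q$, where $\lambda_p>0$ and $\mu_{p|q}>1$. Then (1) is stable under SBASDT $\tau_{p|q}>\ln\mu_{p|q}/\lambda_p$, and under SBAPDT $\tau_{p|q}>\ln\mu_{p|q}/\lambda_q$.

**Lemma 2** (Berger and Wang [11]). For products from a bounded set of square matrices,
$$\lim_{N\to\infty}\sup\|M_N\cdots M_1\|^{1/N}=\limsup_{N\to\infty}\sup\rho(M_N\cdots M_1)^{1/N}.$$

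## III. MAIN RESULTS

Subsection A proves the upper bound, Subsection B constructs the matching examples, and Subsection C sharpens the constant for linear systems.

### A. Upper Bound for Sequences of Any Length

A *window* is a stretch of $m$ visits. Fix a position $j\in\{1,\dots,m\}$.

**Definition 3.** For a stretch $v$ and a word $w\in\mathcal S^m$, let $N_w(v)$ count the windows in $v$ whose modes spell $w$. Let $T_{w,j}(v)$ be the total duration of their $j$th visits. The class $\mathcal D_{m,j}(\tau,N_0)$ is defined by
$$N_w(v)\le N_0+T_{w,j}(v)/\tau\qquad\text{for all }v,w.\tag{2}$$
A system that is stable under (2) is *$(m,j,\tau)$-stable*. The infimum of such $\tau$ is $\tau_{m,j}$.

**Remark 1.** The cases $(m,j)=(1,1),(2,2),(2,1)$ are MDADT, SBASDT and SBAPDT. Summing (2) over the words with a given $j$th letter shows that $\tau_{m,j}\le\tau_{1,1}$. Any valid criterion with word-dependent thresholds $\tau_w$ has $\max_w\tau_w\ge\tau_{m,j}$.

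**Remark 2.** The largest threshold $\tau^*$ in either family of Lemma 1 is at least $\tau_{1,1}$. Indeed, charge each factor $\mu_{p|q}$ to the visit after the switch (SBASDT) or before it (SBAPDT). A visit $(p,t)$ then multiplies $V$ by at most $e^{\lambda_p(\tau^*-t)}$, which gives stability under any MDADT above $\tau^*$.

**Theorem 1.** Every system (1) satisfies
$$\tau_{1,1}\le\min\{2s,\;328\lceil\sqrt m\rceil\}\;\tau_{m,j}.$$

We prove this by inserting instantaneous visits into an MDADT signal until it satisfies (2). Such visits do not affect the state.

A *schedule* is a finite list of entries $(p,t)$ with $t\ge0$. Its visits are obtained by merging adjacent entries of equal mode. Visits of zero duration are kept and count in (2). To *refine* a schedule, we split entries into parts with the same mode and total duration, and insert entries of zero duration. Refinement preserves the composition of the flows.

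The first lemma reduces bounds on all intervals to finitely many inequalities between averages. It uses the standard decomposition of a walk into simple loops, applied to dwell times in [12].

**Lemma 3.** Given a finite set $\mathcal A$, a map $g:\mathcal A\to\mathbb Q^d$ and $C\ge0$, there is $L$ with the following property. Let $a_1,\dots,a_N\in\mathcal A$ satisfy $\sum_{i\in I}g(a_i)\le C$ for every interval $I$ of indices. Then all but at most $L$ indices can be partitioned into groups $\{i_1<\dots<i_n\}$, with $i_1\ge2$ and $n\le L$, such that:

(a) In each group, $\sum_lg(a_{i_l})\le0$ and $a_{i_l-1}=a_{i_{l-1}}$, where $i_0=i_n$.

(b) Every interval is a union of groups and at most $L^2+L$ other indices.

(c) Call $((a_{i_1},\dots,a_{i_n}),l)$ the *label* of $i_l$, and give each possible label finitely many outcomes with rational probabilities. One can select an outcome for each grouped index so that the following holds. If a function of label and outcome has nonpositive expected sum over every group, then its sum over the grouped indices of any interval is bounded above, independently of the sequence and the interval.

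*Proof.* Define counters by
$$Q_0=0,\qquad Q_i=\max\{0,Q_{i-1}+g(a_i)\}.\tag{3}$$
Each coordinate of $Q_i$ is zero or a sum over an interval, so $0\le Q_i\le C$. The states $(a_i,Q_i)$ therefore lie in a finite set, whose size we call $L$.

Push the indices onto a stack in turn. When the new index has the same state as an index $i'$ on the stack, remove all indices above $i'$ as one group. After step $i$, the stack has distinct states and its top has state $(a_i,Q_i)$. Hence $i_l-1$ and $i_{l-1}$ have the same state in every group. Summing $g(a_i)\le Q_i-Q_{i-1}$ over the group gives (a).

Suppose an index of $[i,i']$ lies in no group contained in $[i,i']$. Then it is on the stack after step $i'$, or its group meets the stack left after step $i-1$. This gives (b).

For (c), write each distribution as a list of equally likely outcomes. Run through that list cyclically at successive occurrences of the label. There are finitely many labels, so on any interval the actual and expected sums differ by a bounded amount. Now apply (b). ∎

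A *chunk* is a word with at least $m$ pairs of distinct adjacent letters. A *timed chunk* is a schedule whose word is a chunk. Given a list of timed chunks, a chunk $c$ and a position in $c$, the *deficit* is $\sum(2-t)$. The sum runs over the members with word $c$, and $t$ is the duration at that position.

The next lemma shows that it suffices to control deficits. It borrows the random intermediate destination from the routing method of Valiant and Brebner [13].

**Lemma 4.** Given a finite set $\mathcal A$ of timed chunks with rational durations, and $C\ge0$, there is $N_0'$ with the following property. Suppose all deficits of all intervals of a list from $\mathcal A$ are at most $C$. Then chunks of zero duration can be inserted so that the concatenation satisfies (2) with $\tau=1$ and chatter bound $N_0'$.

*Proof.* Apply Lemma 3 with $g$ the vector of deficits. Before each grouped $a_i$, insert the word of a uniformly random member of its group, with zero durations. Index $i$ owns the two adjacent pairs that contain this insertion. By (a), its label and outcome determine both pairs.

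Fix chunks $c,c'$ and a position in $cc'$. Score each adjacent pair with words $(c,c')$ by $1-t$, where $t$ is its duration at that position. Suppose a group has $n$ members, of which $n_c$ have word $c$. It owns $2n_cn_{c'}/n$ such pairs in expectation.

If the position lies in $c'$, the members with word $c'$ have total duration at least $2n_{c'}$ there. Each is preceded by $c$ with probability $n_c/n$, so the expected score is nonpositive. If the position lies in $c$, use the same argument for the predecessors $a_{i-1}$, which by (a) are a permutation of the members. By (c), the insertions can be selected so that all scores over intervals of pairs are bounded above. Ungrouped indices add only a bounded amount.

Assign each window to the adjacent pair in whose first chunk its first visit ends. This omits boundedly many windows at the end of the list. The second chunk has at least $m$ letter changes, so all visits of the window end within the pair. The two words thus determine the assigned windows and the position of the last entry of each $j$th visit. That visit lasts at least as long as that entry.

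The windows of a stretch $v$ are those assigned to an interval of pairs, together with boundedly many others. Hence $N_w(v)-T_{w,j}(v)$ is at most a constant plus a sum of boundedly many scores. ∎

A *block* is a schedule with $H$ entries, distinct adjacent modes and rational durations.

**Lemma 5.** Let $\theta>2s$ or $\theta\ge328\lceil\sqrt m\rceil$. There is $H\ge2$ with the following property. Suppose that, in $n$ blocks taken together, each mode $p$ has $n_p$ entries of total duration $T_p\ge\theta n_p$. Then each block can be refined to a random concatenation of timed chunks so that every deficit, summed over the blocks, has nonpositive expectation. There are finitely many outcomes, with rational durations and probabilities.

*Proof.* Put $N=nH$. Adjacent modes differ, so $n_p\le2N/3$. Deficits add, so we may treat chunks of different origin as different even if their words coincide.

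*Case 1: $\theta>2s$.* Let $B=3sm$, and choose a multiple $H$ of $B$ with $2(s+B/H)\le\theta$. For each $p$ with $n_p>0$, write the letter $p$ on the real line at all multiples of $N/n_p$. Order coincident letters by mode. This pattern has period $N$.

Cut the line into cells $[lB,(l+1)B)$. Two modes have $n_p\ge N/(3s)$, so every half-open interval of length $3s$ contains two different letters. Each cell therefore spells a chunk.

For a block with modes $p_1,\dots,p_H$, take $y_0$ uniform in $[0,N)$ and put $y_l=y_{l-1}+N/n_{p_l}$. Place entry $l$ at the unique letter $p_l$ in $[y_{l-1},y_l)$. Output the cells meeting $[y_0,y_H)$, with zero duration at all other letters.

A given cell, taken modulo $N$, is output $(y_H-y_0+B)/N$ times in expectation. The sum over all blocks is at most $s+B/H$. Each $y_{l-1}$ is uniform modulo $N$, so each of the $n_p$ letters $p$ in a period receives expected duration $T_p/n_p\ge2(s+B/H)$. This proves the claim.

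*Case 2: $\theta\ge328b$, where $b=\lceil\sqrt m\rceil$.* We build chunks with order $b^2$ positions, of which only order $b$ must be supplied with time individually. Put $H=3b$ and $h=82b$, so that $\theta\ge4h$.

An entry $(p,t)$ contains $\lfloor t/h\rfloor$ *slots* of duration $h$. Mode $p$ has at least $T_p/h-n_p\ge3n_p$ slots, and we retain exactly $3n_p$. Write each entry as a *mark* followed by its retained slots. The mark carries all time of the entry that is not used below. Cut each block into consecutive *pieces* with at most $9b$ slots each. There are $9bn$ slots, so $2n$ pieces suffice in total.

Color the modes red and blue so that each color has at least $N/3$ entries. To do so, color red a single mode with $n_p\ge N/3$ if there is one, and otherwise add red modes until their count first reaches $N/3$. Each color then has at least $3bn$ slots. Within each block, divide the slots of each color into consecutive *strands* of $b$ slots, leaving fewer than $b$ over. This yields at least $2n$ strands of each color. Assign to each piece a red and a blue strand, from any blocks, using no strand twice.

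Consider a piece whose strands have modes $p_1,\dots,p_b$ and $q_1,\dots,q_b$. Let $z_0$ be the word of the marks in the piece. Let $z_l$ and $z_l'$ be the words of the marks between slots $l$ and $l+1$ of the red and blue strand. The chunk of the piece is
$$z_0\,(p_1q_1)^b\,z_1z_1'\,(p_2q_2)^b\cdots z_{b-1}z_{b-1}'\,(p_bq_b)^b.\tag{4}$$
It has at least $b(2b-1)\ge m$ letter changes.

Call the positions in the $z$-words *mark positions*. Each chunk has at most $3H=9b$ of them. Each mark occurs in one piece and within the span of at most one strand of each color. So at most $3n_p$ mark positions carry the letter $p$, and we assign to each a different slot of mode $p$.

Each block chooses one of three options, with probability $1/3$ each:

- activate all its assigned red strands;
- activate all its assigned blue strands;
- activate each of its slots assigned to a mark position, independently with probability $1/b$.

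The active strands or single slots span disjoint intervals of the block. Read the block from left to right and output chunks as follows.

- For an active red strand, output the chunk to which it was assigned. Spread slot $l$ evenly over the $b$ letters $p_l$ in $(p_lq_l)^b$, and place the intervening marks in the words $z_l$. Treat blue strands likewise.
- For an active single slot, output the chunk containing its mark position, and place the slot there.
- For each maximal remaining interval of a piece, output the chunk of that piece, and place the marks of the interval in $z_0$.

All other positions get zero duration. The output refines the block, and every position of (4) receives expected duration at least $h/(3b)=82/3$.

It remains to count the expected copies of (4). Its strands produce $2/3$, and its mark positions produce at most $9b/(3b)=3$. The number of remaining intervals of its piece is at most one plus the number of active spans inside the piece. Under each option, this has expectation at most $10$. The total is at most $41/3$, so the expected deficits are nonpositive. ∎

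*Proof of Theorem 1.* After rescaling time, assume that the system is $(m,j,1)$-stable. Constant signals are admissible, so every mode is forward complete. Let $K$ be the stated factor and let $\theta'>K$. We show stability under MDADT $\theta'$.

Choose rationals $\theta\in(K,\theta')$ and $\varepsilon\in(0,\theta'-\theta]$. Fix $N_0$ and an integer $C\ge\theta'(N_0+1)$. Truncate a signal in $\mathcal D_{1,1}(\theta',N_0)$ at time $T$. In each stretch, the visits to any one mode satisfy $\sum(\theta'-t_i)\le C$. Round each duration down to
$$\hat t=\min\{\varepsilon\lfloor t/\varepsilon\rfloor,\ \theta+C\}.\tag{5}$$
Then also $\sum(\theta-\hat t_i)\le C$. Indeed, $e$ capped visits contribute $-eC$ and leave $e+1$ substretches, each contributing at most $C$.

Cut the rounded schedule into blocks. Only finitely many blocks are possible. Apply Lemma 3, with $g_p$ the sum of $\theta-\hat t$ over the visits to $p$ in a block. By (a), each group satisfies the hypothesis of Lemma 5. Select the outcomes by (c). Turn each ungrouped block, and the incomplete last block, into a timed chunk by appending the word $(1\,2)^m$ with zero durations.

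The resulting timed chunks come from a finite set, and their deficits on intervals are bounded above. Neither the set nor the bound depends on the signal or on $T$. Apply Lemma 4 and restore the time removed by (5). We obtain a refinement of the truncated signal that satisfies (2) with $\tau=1$ and a fixed $N_0'$.

Add $\zeta>0$ to every duration and prolong the last visit forever. This gives a signal in $\mathcal D_{m,j}(1,N_0')$. Its state at the end of the schedule has norm at most $\beta(\|x(0)\|,T)$, where $\beta$ belongs to $N_0'$. By continuity of the flows, that state tends to $x(T)$ as $\zeta\to0$. ∎

### B. A Matching Lower Bound

The order in Theorem 1 is already attained by linear systems.

**Theorem 2.** Let $k=\max\{j,m+1-j\}$, let $2\le r\le s-1$ be an integer, and let
$$0<\theta<\frac{rk}{k+2r^2}.$$
In some dimension there is a linear system with $s$ Hurwitz modes that is $(m,j,1)$-stable with a positive rate, but has an exponentially growing solution under a periodic signal with MDADT $\theta$.

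We first construct the periodic signal. For a large integer $R$, put
$$P=2r^2R+1,\qquad F=\Big\lceil\frac{rP+c_0+1}{kr}\Big\rceil,\qquad\delta=\frac1{rF},$$
$$c_0=2k^2r(r+2)+k(4k+1)+(r+1)(r+3)(r+k).$$
Let $\sigma_0$ repeat the word
$$(1\,2\cdots r)^F\,(1\,s)^R\,(2\,s)^R\cdots(r\,s)^R.\tag{6}$$
The first factor is the *fast phase*, whose visits last $\delta$. The other $r$ factors are *slow phases*, whose visits last $r$. The period is $P$.

Every mode in (6) has mean duration at least $rR/(R+F)$. As $R\to\infty$, we have $F/R\to2r^2/k$. Fix $R$ with $rR/(R+F)\ge\theta$, so that $\sigma_0$ has MDADT $\theta$.

The next lemma says that no admissible signal can follow $\sigma_0$ for long. For a signal $\sigma$, let $I_\ell=[\ell P,(\ell+1)P)$ and
$$\Delta_\ell(\phi)=|\{t\in I_\ell:\sigma(t)\ne\sigma_0(t+\phi)\}|.$$
Call $I_\ell$ *far* if $\Delta_\ell(\phi)\ge\delta$ for every shift $\phi$.

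**Lemma 6.** If $\sigma\in\mathcal D_{m,j}(1,N_0)$, then at least $\alpha(n-C_1)$ of $I_0,\dots,I_{n-1}$ are far, where
$$\alpha=\frac1{1+(r+k)P},\qquad C_1=(r+k)(s^mN_0+m).$$

*Proof.* Suppose first that $k=j$. Let *scan* $i$ read the visits $i,\dots,i+k-1$ of $\sigma$, as far as they exist. It ticks the first visit to mode $1$, then the next visit to mode $2$, and so on cyclically through $1,\dots,r$. Give visit $l$ the weight
$$\omega_l=r+\#\{\text{scans that tick visit }l\}\in[r,r+k].$$
For a time interval $I$, define the additive quantity
$$W(I)=\sum_{l\text{ starting in }I}\omega_l-\sum_l\omega_l\,|I\cap\text{visit }l|.$$

The weight of the $j$th visit of a window depends only on the word of that window. Multiply (2) by these weights and sum over the words, using the stretch of all but the last of the visits starting in $[0,nP)$. At most $m$ visits are omitted, so
$$W([0,nP))\le C_1.\tag{7}$$
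Also $W(I_\ell)\ge-(r+k)P$ always. We claim that $W(I_\ell)\ge1$ if $I_\ell$ is not far. With $n'$ far intervals, (7) then gives $n-n'-(r+k)Pn'\le C_1$, which proves the lemma.

To prove the claim, let $I=I_\ell$ and $\Delta_\ell(\phi)<\delta$. Call the visits of $\sigma_0(\cdot+\phi)$ *model visits*. Each model visit contained in $I$ meets a visit of $\sigma$ with the same mode. Consequently, a visit of $\sigma$ meets at most one model visit of its own mode inside $I$. Within $I$, it agrees with the model for time at most $r$, and it lasts at most $r+1$.

At least $rF-1$ fast model visits lie in $I$. For each, choose a *representative*: a visit of $\sigma$ that meets it and has the same mode. The representatives are distinct and occur in the order of their model visits.

Cut $I$ at the phase boundaries into at most $r+2$ intervals $J$, at most two of them fast. At most $r+3$ visits of $\sigma$ meet $I$ without lying in one $J$. Each contributes at least $-(r+1)(r+k)$ to $W(I)$.

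Fix $J$, and call a scan *inner* if it reads $k$ visits that all lie in $J$. Suppose inner scan $i$ reads $E_i$ representatives and ticks $M_i$ visits of total duration $D_i$. Then
$$M_i-D_i\ge E_i-r,\tag{8}$$
for the following reasons.

- If $J$ is fast, then $D_i\le|J|\le1$. The modes of the representatives read run cyclically through $1,\dots,r$. After at most $r-1$ are dropped, they form an initial part of the ticking pattern. Greedy ticking matches the longest possible initial part, so $M_i\ge E_i-(r-1)$.
- If $J$ lies in the slow phase $(p\,s)^R$, then $E_i=0$. At most $\lceil M_i/r\rceil$ ticked visits have mode $p$, and the other ticked visits disagree with the model throughout. Hence $D_i\le r\lceil M_i/r\rceil+\delta\le M_i+r$.

Let $J$ contain $n_J$ visits. There are at most $n_J$ inner scans. At most $2k$ other scans read a visit in $J$, and the ticks of each contribute at least $-kr$ there. By (8), the visits in $J$ contribute at least
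$$rn_J-r|J|+\sum_{\text{inner}}(E_i-r)-2k^2r\ \ge\ \sum_{\text{inner}}E_i-r|J|-2k^2r.$$
For each fast $J$, all but at most $2k$ of its representatives are read by $k$ inner scans. Adding all contributions gives
$$W(I)\ge krF-rP-c_0\ge1.$$

If instead $k=m+1-j$, let the scans read backward and tick $r,r-1,\dots,1$ cyclically. Then $\omega_l$ depends on the modes of visits $l,\dots,l+k-1$, and all estimates are unchanged. ∎

*Proof of Theorem 2.* We build a system that grows only while the signal follows a shift of $\sigma_0$. Let $X$ be the space of real trigonometric polynomials of period $P$ and degree at most $d$, with the $L^2(0,P)$ norm. Let $\Omega x=-x'$. Then $e^{\Omega t}$ is translation by $t$, an isometry with $e^{\Omega P}=I$.

Define symmetric operators $0\le\Pi_p\le I$ and the modes by
$$\langle x,\Pi_px\rangle=\int_{\{\phi\in[0,P):\,\sigma_0(\phi)\ne p\}}x(\phi)^2d\phi,\qquad A_p=\Omega+\eta(\kappa I-\Pi_p),\tag{9}$$
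where $\kappa=\alpha\delta/(2P)$ and $0<\eta\le\kappa/(2P)$.

The vector $y=e^{-\Omega t}x$ satisfies $\dot y=\eta(\kappa I-\Pi(t))y$, where $\Pi(t)=e^{-\Omega t}\Pi_{\sigma(t)}e^{\Omega t}$. For fixed $\xi\in X$, Fubini's theorem gives
$$\int_{I_\ell}\langle\xi,\Pi(t)\xi\rangle\,dt=\int_0^P\Delta_\ell(\phi)\,\xi(\phi)^2d\phi.\tag{10}$$

*Stability.* The unit vector $\xi=y/\|y\|$ satisfies $\|\dot\xi\|\le\eta$, and
$$\tfrac{d}{dt}\ln\|x\|=\eta\big(\kappa-\langle\xi,\Pi(t)\xi\rangle\big).$$
Freezing $\xi$ at time $\ell P$ changes the inner product by at most $2\eta(t-\ell P)$. By (10), the increase of $\ln\|x\|$ over $I_\ell$ is at most
$$\eta\big(\kappa P-\inf_\phi\Delta_\ell(\phi)\big)+\eta^2P^2.$$
For $\sigma\in\mathcal D_{m,j}(1,N_0)$, Lemma 6 now gives
$$\ln\frac{\|x(nP)\|}{\|x(0)\|}\le-\frac{\eta\kappa}{2}\,nP+\eta\alpha\delta C_1.$$
Between these times the norm grows by a factor of at most $e^{\eta\kappa P}$. The system is thus $(m,j,1)$-stable with rate $\eta\kappa/2$. Constant signals are admissible, so every $A_p$ is Hurwitz.

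*Instability.* For $\sigma=\sigma_0$, the function $\Delta_0$ is continuous and vanishes at $0$. Let $\xi$ be the Dirichlet kernel of degree $d$, normalized in $L^2$. Its square is a Fejér kernel, so (10) tends to $0$ as $d\to\infty$. Fix $d$ so that the symmetric operator $Z=\kappa PI-\int_0^P\Pi(t)\,dt$ has a positive eigenvalue. The transition matrix over one period is $I+\eta Z+O(\eta^2)$. For small $\eta$, it has an eigenvalue with real part above $1$. ∎

Let $G_{m,j}(s)$ be the supremum of $\tau_{1,1}/\tau_{m,j}$ over all $s$-mode systems (1), of any dimension, with $0<\tau_{m,j}<\infty$.

**Corollary 1.** For all $s\ge2$ and $1\le j\le m$,
$$\tfrac15\min\{s,\sqrt m\}\le G_{m,j}(s)\le\min\{2s,\,328\lceil\sqrt m\rceil\}.$$
The same bounds hold if only linear systems are admitted.

*Proof.* The upper bound is Theorem 1. Put $u=\min\{s,\sqrt m\}$. If $u\ge4$, apply Theorem 2 with $r=\lfloor u/2\rfloor\in[u/3,u/2]$. Since $k\ge m/2$,
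$$\frac{rk}{k+2r^2}\ge\frac r{1+4r^2/u^2}\ge\frac{3u}{13}>\frac u5.$$
All visits of $\sigma_0$ last at least $\delta$, so $\delta\le\tau_{m,j}\le1$.

If $u<4$, the ratio is at least $1$ by Remark 1. An eligible system is any Hurwitz pair destabilized by periodic switching, such as [7, Example 1], with a matrix repeated to give $s$ modes. ∎

### C. Linear Switched Systems with Long Sequences

For linear systems it suffices to refine periodic signals. This avoids Lemma 4 and its factor $2$.

**Theorem 3.** If a linear system is $(m,j,\tau)$-stable with rate $\gamma$, then it is stable with rate $\gamma/2$ under every MDADT greater than $s\tau$. For $s\ge3$, the factor $s$ cannot be replaced, for all $m$, by any number below $s-1$.

*Proof.* The second statement follows from Theorem 2 with $r=s-1$ and $k\to\infty$. For the first, take $\tau=1$, $\theta'>s$ and a rational $\theta\in(s,\theta')$.

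Consider a schedule of total duration $T$ in which each mode $p$ has $n_p$ entries of total duration $T_p\ge\theta n_p$. We claim that its transition matrix satisfies
$$\rho(\Phi)\le e^{-\gamma T}.\tag{11}$$
If only one mode occurs, this follows from the constant signal. Otherwise, write each occurring mode $p$ at all multiples of $1/n_p$, as in Lemma 5. Choose a common multiple $M$ of the nonzero $n_p$ with $s+1/M\le\theta$.

Starting from $y=0$, pass through the schedule $M$ times. Place each entry of mode $p$ at the letter $p$ in $[y,y+1/n_p)$, and increase $y$ by $1/n_p$. After each pass, increase $y$ by a further $1/M$. The final value is an integer $Y\le sM+1$.

For each fixed entry, $y$ runs through all multiples of $1/M$ modulo $1$. So each letter $p$ of the pattern, taken modulo $1$, occurs $Y$ times in $[0,Y)$ and receives total duration $MT_p/n_p\ge Y$.

Add $\zeta>0$ to the duration of every letter in $[0,Y)$ and repeat this schedule forever. The word of a window is determined by its location modulo $1$, so this periodic signal satisfies (2) for some $N_0$. Its transition matrix over one period therefore has spectral radius at most $e^{-\gamma MT}$. That matrix tends to $\Phi^M$ as $\zeta\to0$, which proves (11).

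Now fix $N_0$. Use the rounding (5) and the counters (3), where an entry $(p,t)$ has $g_p=\theta-\hat t$ and all other coordinates zero. Along truncations of signals in $\mathcal D_{1,1}(\theta',N_0)$, the counters stay in a finite set. Following Kozyakin's lift [14], whenever an entry $(p,t)$ takes a counter $Q$ in this set to $Q'$ in this set, form the matrix
$$e_{Q'}e_Q^{T}\otimes e^{(A_p+\gamma I/2)t},$$
where the $e_Q$ are coordinate vectors. These matrices form a bounded set, because constant signals decay with rate $\gamma$.

A product of $N$ of them is nilpotent unless its counters follow a closed walk. On a closed walk $T_p\ge\theta n_p$ for all $p$, so (11) bounds the spectral radius by $e^{-\gamma\theta N/2}$. By Lemma 2, all products are uniformly bounded. Each admissible signal truncated at time $T$ gives such a product, of norm $e^{\gamma T/2}\|\Phi(T)\|$. ∎

## IV. NUMERICAL EXAMPLE

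Take $s=6$, $m=j=200$, $r=5$ and $R=10^6$. Then $c_0=2{,}970{,}040$, $F=252{,}971$ and $rR/(R+F)>3.99$. With $d$ large and $\eta$ small, system (9) is stable at sequence-based dwell time $1$ and unstable at MDADT $3.99$.

By Remark 2, every application of Lemma 1 to this system has a threshold above $3.99$, whatever Lyapunov functions are used. By Theorem 3, the system is stable at every MDADT above $6$.

Table I lists the best bound from Theorem 2 for $j=m$. It grows like $\sqrt{m/8}$ until the number of modes becomes the limit.

**TABLE I.** Lower bounds on $G_{m,m}(s)$

| $m$ | 50 | 200 | 450 | 2450 | $\to\infty$ |
|---|---|---|---|---|---|
| $s=6$ | 2.5 | 4 | 4.5 | 4.9 | 5 |
| $s=101$ | 2.5 | 5 | 7.5 | 17.5 | 100 |

## V. CONCLUSION

Averaging over words of length $m$ can lower the exact common dwell-time threshold of an $s$-mode system by a factor of order $\min\{s,\sqrt m\}$, and by no more. The upper bounds use arbitrarily short visits and a larger chatter bound, so they do not cover discrete time, restricted transitions or a fixed chatter bound. We have not optimized the dimension of the examples, and the best constant in front of $\sqrt m$ remains open.
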